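# Dimension-free Minimax Rates for Two-sample Tests under the Projected Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far apart two distributions with bounded supports must be, in the $k$-dimensional projected Wasserstein distance, for a two-sample test to separate them in every ambient dimension. With $n$ observations from each and $k\ge3$, the best previous guarantee is $n^{-1/k}$. We show that the minimax rate is $n^{-3/(2k+2)}$, with no logarithmic factor. More generally, for each $k\ne2$ we find the rate up to constants for all sample sizes and error probabilities. For $k=2$ we find it up to a factor $(\log\log n)^2$. The test averages discrete tests over Gaussian random projections at several resolutions.

## I. Introduction

A two-sample test receives $n$ observations from $\mu$ and $m$ observations from $\nu$, and decides between $H_0:\mu=\nu$ and $H_1:\mu\ne\nu$. Its power against Wasserstein alternatives deteriorates quickly as the dimension $d$ grows. Wang, Gao and Xie [1] therefore measured the discrepancy by the projected Wasserstein distance $\mathcal PW$, the largest Wasserstein distance between $k$-dimensional projections.

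Their Theorem 1 assumes bounded supports and compares the empirical distance with a threshold that is free of $d$. The displayed threshold has order $n^{-1/(k+2)}$, although the accompanying text states $\tilde O(n^{-1/(k\vee2)})$. Boedihardjo [2] later proved the latter rate. For $k\ge3$, no better analysis of the empirical distance can improve on it (Example 1).

We show that a different test is polynomially better under the same assumption, and that it is optimal. For $n=m$ and fixed error probabilities, the detectable separations are as follows.

| | Threshold in [1] | From [2] | This paper | Lower bound |
|---|---|---|---|---|
| $k=2$ | $n^{-1/4}$ | $n^{-1/2}\log n$ | $n^{-1/2}(\log\log n)^2$ | $n^{-1/2}$ |
| $k\ge3$ | $n^{-1/(k+2)}$ | $n^{-1/k}$ | $n^{-3/(2k+2)}$ | $n^{-3/(2k+2)}$ |

Our contributions are the following.

- For $k\ge3$ we construct a test with a dimension-free guarantee for all $n$, $m$ and error levels $\alpha$.
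- We prove a lower bound that matches it in $n$, $m$ and $\alpha$ simultaneously.
- For $k=2$ we pass below the barrier $\sqrt{\log n/n}$ of the empirical distance. A gap of at most $(\log\log n)^2$ remains, and it disappears for small $\alpha$.

### A. Related Work

Dimension-dependent bounds for empirical projected distances appear in [3], [4]. For $k=1$, the bound $n^{-1/2}$ of [2] is already optimal, and [5] extends it to kernel tests. Hu and Lin [6] test with learned projections and witness functions. Tran and Schreuder [7] obtain the minimax rate $n^{-1/2}$ for the averaged sliced distance.

Without projections, that is, for $d=k\ge3$, the testing rate is $n^{-3/(2k)}$. This goes back to Do Ba et al. [8] for $k\ge6$, up to logarithms. See Lee, Kim and Park [9] for the sharp form and its history. These papers reduce Wasserstein testing to discrete testing at several scales, and we do the same. Our exponent shows that the unknown projection has a polynomial price.

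Several other ideas are borrowed. The discrete tests are those of Diakonikolas et al. [10]. Hiding light atoms among heavy ones is a standard lower-bound device [11], [12]. Random projections were averaged for mean testing in [13], and Gaussian perturbation of a linear map comes from PAC-Bayesian margin bounds [14]. For $k=2$, the use of square summability across scales follows the spirit of Talagrand's treatment of matchings and ellipsoids [15].

## II. Problem Setup

Let $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_m\sim\nu$ be independent observations in $\mathbb R^d$, with $n\le m$ and empirical distributions $\hat\mu_n,\hat\nu_m$. Write $W$ for the Euclidean 1-Wasserstein distance and $\Delta f=\int f\,d(\mu-\nu)$. The letters $c,C$ denote positive absolute constants that may change between lines.

**Definition 1 (Projected Wasserstein Distance [1]).** For $1\le k\le d$,
$$\mathcal PW(\mu,\nu)=\max_{A\in\mathbb R^{d\times k},\ A^{\mathrm T}A=I_k}W(A^{\mathrm T}\#\mu,\ A^{\mathrm T}\#\nu).$$

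**Assumption 1.** Each of $\operatorname{supp}\mu$ and $\operatorname{supp}\nu$ has diameter at most a known number $B$.

**Definition 2 (Minimax Separation).** Fix $\alpha\in(0,1/4]$. Let $\epsilon_d^*$ be the infimum of all $\epsilon$ for which some test, uniformly under Assumption 1, has type-I error at most $\alpha$ and has type-II error at most $\alpha$ whenever $\mathcal PW(\mu,\nu)>\epsilon$.

With $L=\log(1/\alpha)$, our rate is
$$r=1\wedge\max\left\{\sqrt{\frac Ln},\ \ n^{-\frac2{k+2}},\ \ (n^2m)^{-\frac1{2k+2}},\ \ \Big(\frac L{n^2}\Big)^{\frac1k},\ \ \Big(\frac L{n^2m}\Big)^{\frac1{2k}}\right\}.\tag{1}$$

**Example 1 (Limit of the Empirical Distance).** Let $n=m$ and $B=2$. Consider a level-$\alpha$ test that accepts when $\mathcal PW(\hat\mu_n,\hat\nu_n)\le\gamma$, with one threshold $\gamma$ for the whole class. Take $\mu=\nu$ uniform on a $k$-dimensional unit ball. The balls of radius $\delta=(8n)^{-1/k}$ around the $x_i$ have total mass at most $1/8$. By Markov's inequality, with probability at least $5/6$ a quarter of the $y_i$ lie outside them. Hence $\gamma\ge\delta/4$, and the test never separates two point masses at distance $\delta/4$. For $k=2$, the matching theorem of [16] similarly forces $\gamma\ge c\sqrt{\log n/n}$.

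**Normalization.** We first reject if $\|x_1-y_1\|>B$. This never happens under $H_0$, and it always happens when $\mathcal PW>3B$. Thus $\epsilon_d^*\le3B$. If it does not happen, both supports lie within distance $2B$ of $x_1$. We then condition on $x_1,y_1$, discard them, and apply the map $x\mapsto(x-x_1)/(2B)$. For upper bounds we may therefore assume, at the cost of absolute constants, that both supports lie in the unit ball and that $r\le1/8$.

## III. Two-sample Testing using Random Projections

We first decompose $\mathcal PW$ into discrete problems and then combine tests for those problems. All proofs are in Appendix A.

Let $\mathbb T=(\mathbb R/4\mathbb Z)^k$ carry Lebesgue measure, and regard functions on $\mathbb T$ as periodic functions on $\mathbb R^k$. Put $h_j=2^{-j}$ and $\gamma_h=\mathcal N(0,h^2I_k)$. Let $\phi_h$ be the density on $\mathbb T$ of $\gamma_h*\mathrm{Unif}[-h/2,h/2]^k$. Throughout, $G$ is a $d\times k$ matrix of independent standard normal entries.

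**Definition 3 (Random Binning).** Fix a scale $h=h_j$, a Borel subset $E$ of the unit ball, and a matrix $\Gamma\succeq0$ with $x^{\mathrm T}\Gamma x\le h^2$ on $E$. Given $\omega=(M,U)\in\mathbb R^{d\times k}\times[0,h)^k$, divide $\mathbb T$ into $(4/h)^k$ cubes of side $h$ with centers $u\in U+h\mathbb Z^k$. Replace each observation $x\in E$ by the cube containing
$$M^{\mathrm T}x+(h^2-x^{\mathrm T}\Gamma x)^{1/2}\xi,$$
where $\xi\sim\mathcal N(0,I_k)$ is drawn afresh. Replace each $x\notin E$ by a dummy symbol. Denote the resulting distributions by $p_\omega$ and $q_\omega$.

For $A'\in\mathbb R^{d\times k}$, let $\varrho_{A'}$ be the law of $(A'+\Gamma^{1/2}G,U)$ with $U$ uniform and independent. Let $\mathcal G$ be the set of 1-Lipschitz functions on $\mathbb T$ bounded by one. For $g\in\mathcal G$, put $g_j=g*\gamma_{h_j}*\phi_{h_j}$ for $j\ge0$, and $g_{-1}=0$.

**Proposition 1 (Multiscale Decomposition).** There are $g\in\mathcal G$ and $A$ with $A^{\mathrm T}A=I_k$ such that $\mathcal PW(\mu,\nu)=\Delta[g(A^{\mathrm T}x)]$. Moreover, $\|g-g_j\|_\infty\le2\sqrt k\,h_j$. There are functions $b_j$ with $\|b_j\|_\infty\le4\sqrt k$ such that, for every binning at scale $h_j$ and every $A'$,
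$$\int_E(g_j-g_{j-1})(A'^{\mathrm T}x)\,d(\mu-\nu)=h_j\,\mathbb E_{\varrho_{A'}}\sum_u b_j(u)\big(p_\omega(u)-q_\omega(u)\big).\tag{2}$$
If $k=2$, then also $\int_{\mathbb T}(\sum_jb_j^2)^3\le C$.

Identity (2) is exact. Perturbing the projection at scale $h_j$ therefore preserves a signal even when it is much smaller than $h_j$. The next result lets us use $\varrho_A$ without knowing $A$.

**Proposition 2 (Aggregation).** For each $\omega$ and $t\ge1$, let $\psi_{\omega,t}$ be the conditional rejection probability of a test given the data, measurable in $\omega$. Suppose its type-I error is at most $e^{-t}$, and its type-II error is at most $e^{-t}$ whenever $S(\omega)\ge s(t)$. Here $S\ge0$ depends on $(\mu,\nu)$, and $0<s(at)\le a\,s(t)$ for $a\ge1$. Given a probability measure $\pi$ and $D\ge1$, use the acceptance region
$$\int\psi_{\omega,6iD}\,d\pi(\omega)<\tfrac12e^{-D-2i}\quad\text{for all integers }i\ge1.\tag{3}$$
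The type-I error of this test is at most $e^{-D}$. So is its type-II error, provided some probability measure $\varrho$ satisfies
$$\int(d\varrho/d\pi)^2\,d\pi\le e^D,\qquad \mathbb E_\varrho S\ge10\,s(D).$$

We apply this to the following known test.

**Lemma 1 ([10, Theorem 1.5]).** Given $n\le m$ observations from two distributions on $K$ points and $t\ge1$, there is a test with type-I error at most $e^{-t}$, whose type-II error is at most $e^{-t}$ whenever the total variation distance is at least
$$s_K(t)=C\left(\frac{K\sqrt{t/(K\wedge m)}+t}{n}\right)^{1/2}.$$

**The test for $k\ge3$.** Choose $\ell$ with $8r\le h_\ell<16r$. For each $j=0,\dots,\ell$:

1. Use the binning with $E$ the unit ball and $\Gamma=h_j^2I_d$, followed by the test of Lemma 1.
2. Form (3), with $\pi$ the law of $(h_jG,U)$ and with $D_j=2kh_j^{-2}+L$.

Accept $H_0$ if all $\ell+1$ tests accept. For $k=2$ we also adapt $\pi$ to the spectrum of the sample second-moment matrix, as described in Appendix A.

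**Theorem 1.** Under Assumption 1, the following hold for all $d\ge k$, $n\le m$ and $\alpha\le1/4$.

1. If $k\ne2$, then $\epsilon_d^*\le C\sqrt k\,Br$.
2. If $k=2$, then $\epsilon_d^*\le CB\big(r+n^{-1/2}(\log\log(n+2))^2\big)$.

The case $k=1$ follows from [2] and is included for completeness.

## IV. Optimality of the Test

**Theorem 2.** Let $k\ge1$ and $d\ge k+n$. Every test of level $\alpha$ under Assumption 1 has type-II error greater than $1/4$ at some pair that satisfies Assumption 1 and $\mathcal PW(\mu,\nu)\ge cBr$. Consequently, for $k\ne2$,
$$cBr\le\sup_d\epsilon_d^*\le C\sqrt k\,Br .$$

**Remark 1.** Fix $k\ge3$ and $\alpha$. As $m$ grows, the rate improves from $n^{-3/(2k+2)}$ at $m=n$ to $n^{-2/(k+2)}$ at $m=n^{2k/(k+2)}$, and then stays there. The estimation rate $n^{-1/k}$ gains nothing from a larger second sample.

**Remark 2.** For $k\ge3$ and $n=m$, the rate $n^{-3/(2k+2)}$ is attained with both errors as small as $\exp(-n^{\min\{3,k-2\}/(k+1)})$. For $k=2$ we have $r=1\wedge\sqrt{L/n}$, so the two theorems match once $L\ge(\log\log n)^4$.

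## V. Conclusion

For bounded distributions and $k\ge3$, testing in the projected Wasserstein distance is polynomially easier than approximating a distribution by its empirical measure. We determined the exact dimension-free rate. We have not determined whether any $\log\log n$ factor is needed at $k=2$. Our tests integrate over projections, and we make no claim that they can be computed in polynomial time.

## Appendix A. Proof of Technical Results

### Proof of Proposition 1

Kantorovich duality gives an optimal $A$ and a 1-Lipschitz witness $g$ with $g(0)=0$. Clip $g(u)$ between $\pm(2-\|u\|)_+$ and extend it periodically. The result lies in $\mathcal G$ and is unchanged on the unit ball. The smoothing kernel of $g_j$ has second moment $(2+\frac1{12})kh_j^2$, which gives the bound on $g-g_j$.

Let $\beta_h$ be uniform on $\{\pm h/2\}^k$. Then $\phi_{2h}=\gamma_{\sqrt3h}*\beta_h*\phi_h$. Hence $g_j-g_{j-1}=h_j\,b_j*\phi_{h_j}$, where
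$$b_0=g*\gamma_1,\qquad b_j=h_j^{-1}\,g*(\gamma_{h_j}-\gamma_{\sqrt7h_j}*\beta_{h_j})\quad(j\ge1).$$
We have $|b_0|\le1$, and the Lipschitz property gives $|b_j|\le\sqrt k+\sqrt{29k/4}\le4\sqrt k$.

Under $\varrho_{A'}$, the binned vector for a fixed $x\in E$ has law $\mathcal N(A'^{\mathrm T}x,h^2I_k)$. Therefore
$$\mathbb E[p_\omega(u)\mid U]=h^k\int_E\phi_h(u-A'^{\mathrm T}x)\,d\mu(x),\qquad \mathbb E_U\sum_uf(u)=h^{-k}\int_{\mathbb T}f\tag{4}$$
for integrable $f$, and similarly for $q_\omega$. Since $\phi_h$ is even, (2) follows.

Now let $k=2$. The density difference $\chi=\gamma_1-\gamma_{\sqrt7}*\beta_1$ is an even Schwartz function with integral zero, so its Fourier transform vanishes to second order at the origin. Thus $\chi=\partial_1\Theta_1+\partial_2\Theta_2$ for Schwartz functions $\Theta_i$ with integral zero. For $j\ge1$ this gives
$$b_j=\sum_{i=1}^2\partial_ig*\Theta_{i,j},\qquad\Theta_{i,j}=h_j^{-2}\Theta_i(\cdot/h_j).$$
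The Littlewood–Paley inequality [17, Theorem 6.1.2] states that $\|(\sum_j|f*\Theta_{i,j}|^2)^{1/2}\|_{L^6(\mathbb R^2)}\le C\|f\|_{L^6(\mathbb R^2)}$. Apply it to $f=\partial_ig\,\mathbf 1_{[-4,4]^2}$. The rest of $\partial_ig$ contributes at most $Ch_j$ to $b_j$ on $[-2,2]^2$. This proves the last claim. ∎

### Proof of Proposition 2

By Markov's inequality, the type-I error is at most
$$\sum_{i\ge1}2e^{D+2i-6iD}\le2e^{-D}\sum_{i\ge1}e^{-2i}\le e^{-D}.$$

For the power, let $\Omega_i=\{S\ge6i\,s(D)\}$. We have $\mathbb E_\varrho S\le6s(D)(1+\sum_i\varrho(\Omega_i))$ and $6(1+\sum_ie^{-i})<10$. So some $i$ has $\varrho(\Omega_i)\ge e^{-i}$, and Cauchy–Schwarz gives $\pi(\Omega_i)\ge e^{-D-2i}$. Acceptance then forces
$$\int_{\Omega_i}(1-\psi_{\omega,6iD})\,d\pi>\pi(\Omega_i)/2 .$$
On $\Omega_i$ we have $S\ge s(6iD)$, so the left side has mean at most $e^{-6iD}\pi(\Omega_i)$. Acceptance therefore has probability at most $2e^{-6iD}\le e^{-D}$. ∎

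### Proof of Theorem 1, part 1

For $k=1$, [2, Theorem 1.1] gives $\mathbb E\,\mathcal PW(\hat\mu_n,\mu)\le C/\sqrt n$ on the unit ball. By McDiarmid's inequality, both empirical errors are at most $C\sqrt{L/n}$ with probability at least $1-\alpha$. The triangle inequality then gives the claim.

Now let $k\ge2$ and consider the test of Section III.

**Step 1: Error probabilities.** The type-I error is at most $\sum_je^{-D_j}\le\alpha$. At scale $j$, the Gaussian shift formula gives
$$\int(d\varrho_A/d\pi)^2d\pi=e^{\|A\|_F^2/h_j^2}=e^{k/h_j^2}\le e^{D_j}.$$
Write $\mathbb E_j$ for expectation under $\varrho_A$ at that scale. By Proposition 1,
$$\mathcal PW(\mu,\nu)\le4\sqrt k\,h_\ell+8\sqrt k\sum_{j\le\ell}h_j\,\mathbb E_j\,\mathrm{TV}(p_\omega,q_\omega).$$
Put $K_j=(4/h_j)^k$. Suppose that
$$\mathcal PW(\mu,\nu)>64\sqrt k\,r+80\sqrt k\sum_{j\le\ell}h_js_{K_j}(D_j).\tag{5}$$
Then some scale meets the power condition of Proposition 2, and the type-II error is at most $\alpha$.

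**Step 2: Sum over scales.** Put $\eta=h_j/8\ge r$. Then $K_j=(2\eta)^{-k}$ and $D_j\le2^k(\eta^{-2}+L)$. Also $2kh_j^{-2}\le K_j$, so $D_j\le\sqrt{K_jD_j}+L$. Hence
$$h_js_{K_j}(D_j)\le\frac{C\eta}{\sqrt n}\Big[\sqrt L+\big(\eta^{-k/4}+m^{-1/4}\eta^{-k/2}\big)\big(\eta^{-1/2}+L^{1/4}\big)\Big].$$
The terms containing $\sqrt L$ sum to at most $Cr$. By (1), the other four products satisfy
$$\begin{aligned}
n^{-1/2}\eta^{1/2-k/4}&\le r(r/\eta)^{(k-2)/4},\\
n^{-1/2}m^{-1/4}\eta^{1/2-k/2}&\le r(r/\eta)^{(k-1)/2},\\
n^{-1/2}L^{1/4}\eta^{1-k/4}&\le r(r/\eta)^{(k-4)/4},\\
n^{-1/2}m^{-1/4}L^{1/4}\eta^{1-k/2}&\le r(r/\eta)^{(k-2)/2}.
\end{aligned}$$
A bound with a positive exponent sums geometrically to at most $Cr$. This settles $k\ge5$.

For $k\le3$, the third product is at most $r\eta^{1/4}$. For $k=4$, the inequality $L^{1/4}\le\sqrt{L\eta}+\eta^{-1/2}$ bounds it by $r\sqrt\eta+r\sqrt{r/\eta}$. Both bounds sum to at most $Cr$. So the right side of (5) is at most $C\sqrt k\,r$ for every $k\ge3$. ∎

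For $k=2$, the first and fourth products are at most $n^{-1/2}$ at each scale. The same proof thus gives
$$\epsilon_d^*\le CB\big(r+n^{-1/2}\log n\big).\tag{6}$$

### Proof of Theorem 1, part 2

We need a local form of the analysis in [10].

**Lemma 2.** Let $p,q$ be distributions on a finite set together with a dummy symbol. Suppose $\sum_u(p(u)+q(u))\le w$ for a known $w$, where sums omit the dummy symbol. Define
$$\varsigma_u=\sqrt{\frac{p(u)+q(u)+1/n}{n}},\qquad S=\sum_u\min\Big\{|p(u)-q(u)|,\ \frac{(p(u)-q(u))^2}{\varsigma_u}\Big\}.$$
For $t\ge1$, some test using $n$ observations from each has type-I error at most $e^{-t}$, and type-II error at most $e^{-t}$ whenever $S\ge C(\sqrt{wt/n}+t/n)$.

*Proof.* Since $S\le2$, we may assume $t\le cn$. Take two independent samples of size $\mathrm{Poi}(n/4)$ from each distribution, and accept if the data run out. That event has probability at most $e^{-t}/2$. From the counts $X_u,X'_u,Y_u,Y'_u$, form $Z=\sum_uZ_u$ with
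$$Z_u=|X_u-Y_u|+|X'_u-Y'_u|-|X_u-X'_u|-|Y_u-Y'_u|.$$
Under $H_0$, $\mathbb EZ=0$. For Poisson means $a=np(u)/4$ and $b=nq(u)/4$, Claim 3.4 of [10] states that
$$\mathbb EZ_u\ge c\min\{|a-b|,\ (a-b)^2,\ (a-b)^2/\sqrt{a+b}\}.$$
Hence $\mathbb EZ\ge cnS$.

Adding one point changes $Z$ by at most 2, and the total Poisson intensity is at most $nw/2$. By the Bennett inequality for Poisson functionals [18, Proposition 3.1], these two facts imply $|Z-\mathbb EZ|\le C(\sqrt{nwt}+t)$ with probability at least $1-e^{-t}/2$. Reject when $Z$ exceeds this bound. ∎

After changing $n$ by a constant factor and discarding data, we have two independent blocks, each with $n$ observations from each distribution. Put
$$J=\lceil\log_2n\rceil,\quad\Lambda=\log J,\quad R=J^3,\quad T=L+2\Lambda,\quad\tau=J^3/n,\quad\ell=\lfloor\tfrac12\log_2n\rfloor .$$
By (6), we may assume that $L\le J^2$ and that $n$ exceeds an absolute constant.

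**Step 1: Assign a spectral window to each scale.** Let $\Sigma=\int xx^{\mathrm T}d(\mu+\nu)$, and let $\hat\Sigma,\hat\Sigma'$ be its empirical versions from the two blocks. For i.i.d. vectors with $\|Y_i\|^2\le1/\tau$ and $\|\mathbb EY_iY_i^{\mathrm T}\|\le1$, Lemma 1 of [19] gives
$$\Pr\Big(\Big\|\frac1n\sum_iY_iY_i^{\mathrm T}-\mathbb EY_1Y_1^{\mathrm T}\Big\|\ge\frac12\Big)\le4n^2e^{-n\tau/80}.$$
Apply this in both blocks to $Y=(\mathbb E_\mu xx^{\mathrm T}+\tau I)^{-1/2}x$, and likewise for $\nu$. With probability at least $1-e^{-T}$,
$$\Sigma\preceq3(\hat\Sigma+2\tau I),\qquad\hat\Sigma'\preceq3(\hat\Sigma+2\tau I).\tag{7}$$
Condition on a first block for which the first inequality holds. All tests below use the second block. The second inequality is needed only for the type-I error in Step 2.

Call $j\in\{0,\dots,\ell\}$ *regular* if $(h_j/R)^2\ge\tau$. At most $C\Lambda$ indices are irregular, and $\ell$ is one of them. Define the following spectral projectors of $\hat\Sigma$.

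- $\Pi_j$ corresponds to the eigenvalues above $(h_j/R)^2$ if $j$ is regular, and $\Pi_j=I$ otherwise.
- $\Pi_j^\circ$ corresponds to the eigenvalues above $(h_jR)^2$. Its rank is at most $2/(h_jR)^2$.
- $Q_j=\Pi_j-\Pi_j^\circ$ is the window at scale $j$.

Put $t_j=\operatorname{tr}(\hat\Sigma Q_j)+1/J$ for regular $j$, and $t_j=1$ otherwise. For $\Sigma_*\in\{\Sigma,\hat\Sigma'\}$, (7) implies
$$\operatorname{tr}(\Sigma_*Q_j)\le Ct_j,\qquad\|\Sigma_*^{1/2}(I-\Pi_j)\|\le Ch_j/R.\tag{8}$$

Let $\mathcal A$ be the set of powers of two in $[1/J,2]$. For the pair $(g,A)$ of Proposition 1, let $a_j$ be the least element of $\mathcal A$ with $a_j\ge\|Q_jA\|_F$. Each eigenvector of $\hat\Sigma$ lies in at most $C\Lambda$ windows. Thus $\sum_jt_j\le C\Lambda$ and $\sum_ja_j^2\le C\Lambda$, and so
$$\sum_{j\le\ell}a_j\sqrt{t_j}\le C\Lambda.\tag{9}$$
Since $\Pi_\ell=I$, telescoping gives
$$g_\ell(A^{\mathrm T}x)=\sum_{j=0}^\ell(g_j-g_{j-1})(A^{\mathrm T}\Pi_jx)+\sum_{j=1}^\ell F_j(x),\tag{10}$$
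where $F_j(x)=g_{j-1}(A^{\mathrm T}\Pi_jx)-g_{j-1}(A^{\mathrm T}\Pi_{j-1}x)$.

**Step 2: Test the second sum in (10).** Fix $j\ge1$ and $a\in\mathcal A$, and write $h=h_j$. Let $\mathcal F_{j,a}$ consist of zero and all functions of the form $F_j$, over all $g\in\mathcal G$ and all $A$ with $A^{\mathrm T}A=I_2$ and $\|Q_jA\|_F\le a$. Let $\hat\mu',\hat\nu'$ be the empirical measures of the second block. By (8), this class has radius at most $Ch/R$ in $L^2(\hat\mu'+\hat\nu')$.

Since $g_{j-1}$ is 1-Lipschitz, to cover the class in this norm it suffices to cover three ingredients.

- The function $g_{j-1}$ has $C^2$ norm at most $C/h$. Its sup-norm entropy at accuracy $\varepsilon$ is therefore at most $C/(h\varepsilon)$ [20, Theorem 2.7.1].
- The map $A^{\mathrm T}\Pi_j^\circ x$ has entropy at most $C(hR)^{-2}\log(C/\varepsilon)$, by a volume bound.
- The maps $A^{\mathrm T}Qx$, for $Q=Q_j$ and $Q=\Pi_{j-1}Q_j$, admit two bounds. Their Gaussian width is at most $Ca\sqrt{\operatorname{tr}(\hat\Sigma'Q_j)}$, so Sudakov's inequality [21, Theorem 7.4.1] gives entropy at most $Ca^2t_j/\varepsilon^2$. On the sample they span a space of dimension at most $C\min\{\operatorname{rank}Q_j,n\}\le CJ^3R^2/h^2$. Here we use the rank for regular $j$ and $n$ for irregular $j$.

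Hence the covering number satisfies
$$\log\mathcal N(\varepsilon)\le C\Big[\frac1{h\varepsilon}+\frac{\log(C/\varepsilon)}{(hR)^2}+\min\Big\{\frac{a^2t_j}{\varepsilon^2},\ \frac{J^3R^2}{h^2}\log\frac C\varepsilon\Big\}\Big].$$
Using the first entry of the minimum for $\varepsilon\ge h/R^2$ and the second below it, we get
$$\int_0^{Ch/R}\!\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon\le C\Big(\frac1{\sqrt R}+\frac{\sqrt J}{R^2}+a\sqrt{t_j}\log R+\frac{J^2}R\Big)\le C\Big(\Lambda a\sqrt{t_j}+\frac1J\Big).$$

Reject if $\sup_{F\in\mathcal F_{j,a}}|\int F\,d(\hat\mu'-\hat\nu')|$ exceeds
$$\theta_{j,a}=Cn^{-1/2}\big(\Lambda a\sqrt{t_j}+1/J\big).$$
Under $H_0$, swapping paired observations changes neither their law nor $\hat\Sigma'$, so we may insert independent random signs. Dudley's tail bound [21, Theorem 8.1.6] bounds the resulting supremum by $Cn^{-1/2}$ times the sum of the entropy integral and $\sqrt T\,h/R$, except with probability $2e^{-T}$. Since $\sqrt T/R\le1/J$, the probability that (7) holds and this test rejects is at most $2e^{-T}$.

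For the true function $F_j$, we have $|F_j|\le2$ and $\|F_j\|_{L^2(\mu+\nu)}\le C/R$. By Bernstein's inequality, its empirical difference is within $C(R^{-1}\sqrt{T/n}+T/n)\le\theta_{j,a_j}$ of $\Delta F_j$, except with probability $4e^{-T}$. Thus either one of these tests has type-II error at most $4e^{-T}$, or, by (9),
$$\sum_j\Delta F_j\le2\sum_j\theta_{j,a_j}\le C\Lambda^2/\sqrt n.\tag{11}$$

**Step 3: Test the first sum in (10).** Fix $j\ge0$ and write $h=h_j$. Put $\zeta_v=2^v\sqrt{t_j}$ for $v=0,1,\dots$, stopping at the first $v$ with $\zeta_v\ge1$. There are at most $C\Lambda$ such values, and each is at most 2. Partition the unit ball into
$$E_0=\{\|Q_jx\|\le\zeta_0\},\qquad E_v=\{\zeta_{v-1}<\|Q_jx\|\le\zeta_v\}\quad(v\ge1).$$
By (8) and Markov's inequality, $(\mu+\nu)(E_v)\le w_v:=C4^{-v}$.

On $E_v$ use the binning with $\Gamma=\frac{h^2}2(\Pi_j^\circ+\zeta_v^{-2}Q_j)$, which satisfies $x^{\mathrm T}\Gamma x\le h^2$ there. Follow it by the test of Lemma 2 with $w=w_v$. For each $a\in\mathcal A$, form (3) with
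$$\pi=\mathrm{Law}\Big(\Pi_j^\circ G+\frac h{\sqrt2\,\zeta_v}Q_jG,\ U\Big),\qquad D=\frac{2\zeta_v^2a^2}{h^2}+\frac{4J}{(hR)^2}+T.$$

Take $\varrho=\varrho_{\Pi_jA}$. The integral $\int(d\varrho/d\pi)^2d\pi$ factors over the eigenbasis of $\hat\Sigma$. The window contributes $\exp(2\zeta_v^2\|Q_jA\|_F^2/h^2)$. Each coordinate in the range of $\Pi_j^\circ$ compares $\mathcal N(z,h^2/2)$ with $\mathcal N(0,1)$, where $z$ is the corresponding entry of $A$, and contributes at most $(\sqrt2/h)e^{z^2}$. The product is at most $e^D$ when $a=a_j$.

By Proposition 2, either one of these tests has type-II error at most $e^{-T}$, or the signal $S$ of Lemma 2 satisfies, for all $j$ and $v$,
$$h\,\mathbb E_\varrho S\le Ch\Big(\sqrt{\frac{w_vD}n}+\frac Dn\Big)\le\frac C{\sqrt n}\Big[a_j\sqrt{t_j}+2^{-v}\Big(\frac{\sqrt J}R+h\sqrt T\Big)\Big]+\frac Cn\Big(\frac1h+hT\Big).$$
In the latter case, (9) and $h_\ell\ge n^{-1/2}$ give
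$$\sum_{j,v}h_j\,\mathbb E_\varrho S\le C(\Lambda^2+\sqrt L)/\sqrt n.\tag{12}$$

For $|b|\le C$ we have $|bz|\le C\min\{|z|,z^2/\varsigma\}+b^2\varsigma$. Insert this in (2), and bound the mean of $\varsigma_u$ by Jensen's inequality and (4). Since $h\ge n^{-1/2}$, we obtain
$$\int_{E_v}(g_j-g_{j-1})(A^{\mathrm T}\Pi_jx)\,d(\mu-\nu)\le Ch\,\mathbb E_\varrho S+\frac1{\sqrt n}\int_{\mathbb T}b_j^2\big(1+\sqrt{f_j}\big),\tag{13}$$
where $f_j(u)=\int\phi_{h_j}(u-A^{\mathrm T}\Pi_jx)\,d(\mu+\nu)(x)$.

**Step 4: Sum the last term of (13).** Let $P$ be the image of $\mu+\nu$ on $\mathbb T$ under $A^{\mathrm T}$. Define
$$f^*(u)=\sup_{\delta>0}\delta^{-2}P\{y:\operatorname{dist}(u,y)\le\delta\}.$$
The Hardy–Littlewood inequality $|\{f^*>\lambda\}|\le C/\lambda$ implies $\int_{\mathbb T}(f^*)^{3/4}\le C$.

Split the integral defining $f_j$ according to whether $\|A^{\mathrm T}(I-\Pi_j)x\|\le h_j$. Where this holds, the integrand is at most $Ch_j^{-2}\exp(-\operatorname{dist}(u,A^{\mathrm T}x)/h_j)$, so this part is at most $Cf^*(u)$. By (8), the remaining points have mass at most $C/R^2$. Hence $f_j\le Cf^*+f_j'$ with $\int_{\mathbb T}f_j'\le C/R^2$. Hölder's inequality and Proposition 1 now give
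$$\sum_{j\le\ell}\int_{\mathbb T}b_j^2\big(1+\sqrt{f_j}\big)\le C\Big\|\sum_jb_j^2\Big\|_{L^3}\big\|1+\sqrt{f^*}\big\|_{L^{3/2}}+\frac{CJ}R\le C.\tag{14}$$
Summing over $v$ multiplies this bound by at most $C\Lambda$.

**Step 5: Combine the tests.** Reject if any test from Steps 2 and 3 rejects. None of them depends on the unknown pair $(g,A)$. There are at most $CJ\Lambda^2$ tests, and $e^{-T}=\alpha/J^2$. The total type-I error, including the failure of (7), is therefore at most $\alpha$.

If (11) and (12) both hold, then (10), (13), (14) and $\|g-g_\ell\|_\infty\le C/\sqrt n$ give $\mathcal PW\le C(\Lambda^2+\sqrt L)/\sqrt n$. Above this separation, some test has conditional type-II error at most $4e^{-T}$. The overall type-II error is then at most $5e^{-T}\le\alpha$. ∎

### Proof of Theorem 2

Take $B=1$. We use the second-moment method. Suppose a test rejects with probability at most $\alpha$ under $P_0$, and
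$$\mathbb E_{P_0}(dP_1/dP_0)^2\le e^{L/10}.\tag{15}$$
By Cauchy–Schwarz, it rejects under $P_1$ with probability at most $\alpha^{0.45}<0.54$.

**Step 1: The parametric term.** On $\{0,e_1\}$, let $\nu$ be uniform and let $\mu$ have masses $\frac12\pm\eta$, where $\eta=\min\{\frac12,\sqrt{L/(40n)}\}$. Then $\mathcal PW=\eta$. The second moment against the null pair $(\nu,\nu)$ is $(1+4\eta^2)^n\le e^{L/10}$.

Let $r_0$ be the largest of the last four terms in (1), and put $h=c_0r_0$ for a small absolute constant $c_0$. The two-point example proves the theorem if $L\ge n$ or $h\le\sqrt{L/n}$. We may thus assume $L<n$, $h>n^{-1/2}$ and $r=r_0$.

**Step 2: The construction.** Put
$$D=\lfloor h^{-2}\rfloor\le n,\qquad K=\lceil(4h)^{-k}\rceil,\qquad N=8n,\qquad H=K\wedge8m .$$
Whichever term attains $r_0$, substitution gives $n^2(K\wedge m)/K^2\le4c_0\max\{h^{-2},L\}$. For small $c_0$ we therefore have $K\ge40$ and
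$$\kappa:=4e^3N^2H/K^2\le\max\{D,L\}/10.\tag{16}$$
This forces $K\ge N$, because otherwise $H=K$ and $\kappa>n$.

By a volume bound, the unit ball of $\mathbb R^k$ contains $4h$-separated sites $u_1,\dots,u_K$. Our distributions live on the points
$$\tfrac14(u_l,\varepsilon e_i)\in\mathbb R^k\times\mathbb R^D,\qquad l\le K,\quad i\le D,\quad\varepsilon=\pm1,$$
which form a set of diameter less than one.

Independently, call each site *heavy* with probability $H/(2K)$ and *light* otherwise. Put $w_l=1/H$ at heavy sites and $w_l=1/K$ at light sites. Draw independent uniform signs $\sigma\in\{\pm1\}^K$ and $v\in\{\pm1\}^D$, and define
$$\tilde\nu(l,i,\varepsilon)=\frac{w_l}{2D},\qquad\tilde\mu(l,i,\varepsilon)=\frac{w_l}{2D}\big(1+\sigma_lv_i\varepsilon\,\mathbf 1\{l\text{ is light}\}\big).$$
Both measures have total mass $\bar w=\sum_lw_l\ge1$. Set $\mu=\tilde\mu/\bar w$ and $\nu=\tilde\nu/\bar w$.

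**Step 3: Separation.** By Hoeffding's inequality, at least $K/4$ sites are light with probability at least $0.99$. The heavy sites have expected total mass $1/2$, so $\bar w\le6$ with probability at least $0.9$.

Let $A$ have first column $(e_1,hv)/\sqrt{1+h^2D}$ and remaining columns $(e_2,0),\dots,(e_k,0)$. The map $A^{\mathrm T}$ sends the point $(l,i,\varepsilon)$ to $\frac14(u_l+hv_i\varepsilon e_1)$, with the first coordinate shrunk by a factor of at most $\sqrt2$. These $2K$ images are $h/3$-separated. At each light site, the image of $\mu$ misses a point to which the image of $\nu$ gives mass $1/(2K\bar w)$. On the two events above,
$$\mathcal PW(\mu,\nu)\ge\frac h3\cdot\frac1{8\bar w}\ge\frac h{144}.$$

**Step 4: The second moment.** Let $P_1$ be the mixture law of two Poisson processes with intensities $N\tilde\mu$ and $8m\tilde\nu$. Let $P_0$ be the same with $\tilde\mu$ replaced by $\tilde\nu$. Given $v$, the sites are independent.

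At one site, the counts $(a,a')$ from the two processes have the same law under $P_0$ and $P_1$. Let $\theta$ be the conditional probability that the site is light given these counts. The ratio of their light and heavy likelihoods is
$$e^{(N+8m)(1/H-1/K)}(H/K)^{a+a'}.$$
The exponent is zero if $H=K$, and it is at most 2 if $H=8m$. Thus $\theta\le2e^2H/K$ whenever $a\ge2$.

Under $P_0$, the marks $(i_s,\varepsilon_s)_{s\le a}$ of the first process are independent and uniform. Given $v$, the likelihood ratio of the site is
$$\mathcal L_v=1+\theta\Big[\frac12\sum_{\sigma=\pm1}\prod_{s\le a}(1+\sigma v_{i_s}\varepsilon_s)-1\Big].$$
For two sign vectors $v,v'$ with overlap $z=\langle v,v'\rangle/D$, averaging over the marks gives
$$\mathbb E_{P_0}\mathcal L_v\mathcal L_{v'}=1+\mathbb E\Big[\theta^2\Big(\frac{(1+z)^a+(1-z)^a}2-1\Big)\Big].$$
The inner parenthesis is at most $z^22^a\mathbf 1\{a\ge2\}$. One factor of $\theta$ restricts the expectation to a light site, where $a\sim\mathrm{Poi}(\lambda)$ with $\lambda=N/K\le1$. For that law, $\mathbb E[2^a\mathbf 1\{a\ge2\}]\le2e\lambda^2$. Therefore
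$$\mathbb E_{P_0}\mathcal L_v\mathcal L_{v'}\le1+z^2\cdot\frac{2e^2H}K\cdot\frac{2eN^2}{K^2}=1+\frac{\kappa z^2}K .$$

Multiplying over the sites gives $\mathbb E_{P_0}(dP_1/dP_0)^2\le\mathbb Ee^{\kappa z^2}$, where $z$ is now the mean of $D$ independent signs. If $\kappa\le L/10$, this is at most $e^{L/10}$. Otherwise $\kappa\le D/10$ by (16), and the sub-Gaussian bound gives
$$\mathbb Ee^{\kappa z^2}\le(1-2\kappa/D)^{-1/2}\le\sqrt{5/4}\le e^{L/10}.$$
So (15) holds.

**Step 5: Return to fixed sample sizes.** Given a test of level $\alpha$, run it on $n$ and $m$ points chosen at random, without replacement, from the two Poisson samples. Accept if there are too few points. This procedure has level $\alpha$ under $P_0$. Since $\bar w\ge1$, each sample is too small with probability at most $0.01$.

Suppose the original test had type-II error at most $1/4$ whenever $\mathcal PW\ge h/144$. By Step 3, the procedure would reject under $P_1$ with probability at least $\frac34\cdot0.87>0.54$. This contradicts the consequence of (15). ∎
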